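\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Thr}{\operatorname{Thr}}

\title{Distributed High-Dimensional Quantile Regression at All Levels at Once:\\
Estimation Efficiency, Support Recovery and Optimal Communication}
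\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse linear quantile regression in dimension $p$ when $N$ observations are divided among $m$ machines. Existing distributed estimators reach the pooled rate at one quantile level, and covering an interval of levels with them multiplies the communication by a power of $N$. We give an estimator that reaches the pooled rate uniformly over the interval while each machine sends $\mathcal{O}(p\log^2m)$ bits per round. It needs a local sample size only linear in the sparsity, up to a logarithm, and its error bound contracts faster per round than that of Wang and Shen (2024). Under a sparsity condition weaker than theirs, one more round recovers the supports at all levels with sufficient signal, without an irrepresentable condition. We also prove a lower bound for arbitrary interactive protocols. When $p$, $m$ and $N/m$ are powers of $N$, the smallest signal that permits simultaneous support recovery with $B\gtrsim p$ bits per machine is exactly of order $\{N^{-1}\log N\,(1+p\log^2N/B)\}^{1/2}$. Thus $p\log^2N$ bits per machine are necessary and sufficient to match the pooled threshold.
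\end{abstract}

\section{Introduction}

Large data sets are often held on many machines and cannot be pooled. Communication then limits what can be learned, especially when the number of covariates is large. Quantile regression \citep{KB78} suits such data because it tolerates heavy tails and shows how covariate effects change across the distribution of the response. For the second purpose one needs the coefficient curve $\tau\mapsto\beta^*(\tau)$ over a range of levels.

Suppose that each of $m$ machines holds $n=N/m$ observations and that the coefficient vector is $s$-sparse. For one fixed level, \citet[Theorem 3.8]{WS24} prove that their DHSQR estimator has, after $t$ rounds, an $\ell_2$-error of order
\begin{equation}\label{eq:old}
\sqrt{\frac{s\log N}{N}}+\max\left\{s^{\frac{5t+3}{6}}\Big(\frac{\log n}{n}\Big)^{\frac{2t+3}{6}},\ s^{\frac{2t+1}{2}}\Big(\frac{\log N}{n}\Big)^{\frac{t+1}{2}}\right\}.
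\end{equation}
They assume $s=\mathcal{O}(n^r)$ with $r<1/3$, an irrepresentable condition, and an initial estimator without false positives. On pooled data, the first term of \eqref{eq:old} is attainable uniformly over an interval of levels \citep{BC11}. The available distributed route to such a statement is to repeat a single-level method on a grid and interpolate. The usual assumptions give the curve only a Lipschitz derivative, so this takes about $(N/(s\log N))^{1/4}$ levels, and every machine sends a vector for each of them. This raises three questions. \textit{Can the pooled rate be reached at all levels without this polynomial cost? Can the conditions and the remainder in \eqref{eq:old} be improved at the same time? How many bits does the whole curve require?}

We answer them with the following contributions.

\textbf{Methodology.}
The difference between the scores at two nearby levels has small variance, so a few machines suffice to estimate it. We arrange the levels in dyadic trees and give each machine at most one edge of each tree. The central machine rebuilds the score at every level by summing along a path, and then takes a sparse Newton-type step.

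\textbf{Estimation and support recovery.}
Let $d=s\log(e(p+1)/s)+\log N$ and assume $n\gtrsim d$. On an interval of fixed length, with $\mathcal{O}(p\log^2m)$ bits per machine per round, Theorem \ref{thm:rate} replaces \eqref{eq:old} by
\[
\sup_\tau|\hb_t(\tau)-\beta^*(\tau)|_2\lesssim\sqrt{\frac dN}+\Big(\frac{Cd}{n}\Big)^{\max\{2t+3,\,3t+1\}/6}.
\]
For a single level the cost is $\mathcal{O}(p)$ bits per round and the exponent is $(2t+3)/6$. Theorem \ref{thm:supp} gives simultaneous support recovery at signal strength $\sqrt{\log(pN)/N}$. Neither theorem needs an irrepresentable condition or an assumption on the initial estimator.

\textbf{Optimal communication.}
Theorem \ref{thm:lower} and Corollary \ref{cor:sharp} show that no protocol, with any number of rounds, can avoid the squared logarithm. They determine, up to constants, the trade-off between bits and signal strength for simultaneous support recovery at every budget $B\gtrsim p$.

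\subsection{Related Work}

\textbf{Distributed methods.}
Combining an aggregated gradient with the curvature of one machine goes back to \citet{SSZ14}, \citet{WKSZ17} and \citet{JLY19}. Our aggregation rule adapts multilevel Monte Carlo for parametric integrals \citep{H01}, with machines in the role of samples. Randomized summaries of a univariate distributed data set, valid for all quantiles, were studied by \citet{HWYL11}. We also use stochastic rounding \citep{AGLTV17}, iterative hard thresholding with an enlarged sparsity level \citep{JTK14}, and a final stage with a fixed threshold, in the spirit of \citet{N20}. Our lower bound uses the hidden-coordinate idea and the product structure of transcripts found in \citet{S14}, \citet{BGMNW16} and \citet{BHO20}. The additional ingredient is to hide many logarithmic spikes, of the shape used by \citet{M71}, at unknown quantile levels.

\textbf{Distributed linear quantile regression.}
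\citet{CLMY20} treat errors that are independent of the covariates. \citet{TBZ22} and \citet{WS24} allow dependence by using two bandwidths. More recently, \citet{CJYZ26} shorten the messages by signed voting, at the price of a screening term in the error. \citet{YSZ26} analyze hard thresholding over a network when $n\gtrsim ms\log(pm)$. All of these results concern a fixed level. The closest work on the whole curve is \citet{VCC19}, who average unpenalized local fits on a grid. For their estimator to have the pooled limit law in fixed dimension, they show that $m=o(\sqrt N)$ and a grid of polynomial size are necessary. Every machine reports at every grid level. Our grid also has polynomial size, but each machine reports at only $\mathcal{O}(\log^2m)$ of its points.

\subsection{Notations}
We write $|v|_q$ for the $\ell_q$-norm, $v_S$ and $A_{SS}$ for restrictions to an index set, and $\|\cdot\|_{op}$ for the operator norm. A vector is $k$-sparse if it has at most $k$ nonzero entries. The length of an interval $\cT$ is $|\cT|$. Unless stated otherwise, $C$ is a constant that depends only on $l_0,f_1,c_1,\lambda_-$ of Section \ref{sec:theory}, and its value may change at each appearance. The symbols $\lesssim$ and $\asymp$ hide such constants.

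\section{Methodology}\label{sec:method}
We first state the model, then explain how scores are aggregated, and finally define the estimator. The tuning parameters are fixed in Section \ref{sec:theory}.

\subsection{The Linear Quantile Model}
Let $X=(1,x_1,\ldots,x_p)\tr$, and let $Y$ have conditional distribution function $F(\cdot|X)$ and density $f(\cdot|X)$. Let $\cT=[\tau_-,\tau_+]\subset(0,1)$, where a single point is allowed. For $\tau\in\cT$ the conditional $\tau$-quantile is $X\tr\beta^*(\tau)$. The support $S(\tau)=\{j\ge1:\beta^*_j(\tau)\ne0\}$ may change with $\tau$. For the check loss $\rho_\tau(y)=y\{\tau-I(y\le0)\}$, the population score and Hessian are
\[
G(\beta,\tau)=\E\big[X\{I(Y\le X\tr\beta)-\tau\}\big],\qquad
H(\tau)=\E\big[f(X\tr\beta^*(\tau)|X)XX\tr\big].
\]
The machines $\cM_1,\ldots,\cM_m$, with $m\ge2$, hold $n$ independent copies of $(X,Y)$ each, and $\cM_1$ is the central machine.

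\subsection{Multilevel Aggregation of Local Scores}\label{sec:agg}
Let $L$ be the largest integer with $L2^L\le m$, so that
\begin{equation}\label{eq:L}
L2^L\le m\le4L2^L,\qquad L\asymp\log m.
\end{equation}
An integer $1\le Q\le L^2$ sets the communication budget. For $l\ge0$ define
\[
h_l=2^{-l}|\cT|/Q,\qquad \cG_l=\{\tau_-+ih_l:0\le i\le Q2^l\}.
\]
For $u\in\cT$, let $u_l$ be the largest point of $\cG_l$ that does not exceed $u$. If $u_l\ne u_{l-1}$, then $u_l\in\cG_l\setminus\cG_{l-1}$ and $u_{l-1}=u_l-h_l$.

Choose $L$ disjoint groups of $2^L$ machines, and divide group $l$ into $2^{l-1}$ teams of size $m_l=2^{L-l+1}$. Each of the $Q$ intervals between consecutive points of $\cG_0$ contains $2^{l-1}$ points of $\cG_l\setminus\cG_{l-1}$. Within each interval, match these points with the teams of group $l$. Write $\mathcal{A}(u)$ for the team matched with $u$.

Let $q:\cT\to\mathbb{R}^{p+1}$ be the current curve. Machine $k$ takes an unused batch $I_k$ of $n'$ observations and defines
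\[
g_k(u)=\frac1{n'}\sum_{i\in I_k}X_i\{I(Y_i\le X_i\tr q(u))-u\}.
\]
It reports two kinds of vectors, each with a known scale $w$:
\begin{itemize}
\item the score $g_k(u)$ for every $u\in\cG_0$, with $w=1$;
\item the increment $g_k(u)-g_k(u-h_l)$ for every $u\in\cG_l\setminus\cG_{l-1}$ with $k\in\mathcal{A}(u)$, with $w=h_l+|q(u)-q(u-h_l)|_2$.
\end{itemize}
For each such vector $y_k$, the central machine supplies the required values of $q$ and the same vector $y_1$ computed from its own batch. Machine $k$ rounds each coordinate of $(y_k-y_1)/\sqrt{w/n'}$ to a neighboring integer, independently and without bias, and sends these integers. Undoing the scaling and adding $y_1$ gives a rounded version $[y_k]$.

Fix a depth $D\ge0$ and put $D'=\min(D,L)$. For $u\in\cG_D$ the aggregated score is
\begin{equation}\label{eq:agg}
\widehat g(u)=\frac1m\sum_{k=1}^m[g_k(u_0)]
+\sum_{\substack{1\le l\le D'\\u_l\ne u_{l-1}}}\frac1{m_l}\sum_{k\in\mathcal{A}(u_l)}[g_k(u_l)-g_k(u_{l-1})]
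+\{g_1(u)-g_1(u_{D'})\}.
\end{equation}
Its mean telescopes to $G(q(u),u)$. The last term covers the finest scales and needs no communication. For a Lipschitz curve $q$, each $l$ contributes variance of order $h_l/(n'm_l)\asymp Lh_0/(mn')$. Compared with the pooled score, the standard error is therefore inflated by a factor of order at most
\begin{equation}\label{eq:kappa}
\kappa=\big(1+L^2|\cT|/Q\big)^{1/2}.
\end{equation}

\subsection{Distributed Estimation with a Sparse Newton-type Step}
Fix the number of rounds $T$. Each machine divides its data into four batches of size $n_0=\lfloor n/8\rfloor$ and batches of sizes $n_t=\lceil2^{t-T}n/8\rceil$ for $t=1,\ldots,T$. This is possible when $T\le n/4$. Let $\Top$ keep the $\bar s$ largest entries of a vector in absolute value and set the rest to zero; it is the identity if $\bar s\ge p+1$. Estimates are computed on a grid $\cG_J$ and extended to $\cT$ by linear interpolation.

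On its first batch of size $n_0$, the central machine computes
\begin{equation}\label{eq:pilot}
\hb_0(u)=\Top(\widetilde\beta(u)),\qquad
\widetilde\beta(u)\in\arg\min_\beta\ \frac1{n_0}\sum_i\rho_u(Y_i-X_i\tr\beta)+\lambda_0|\beta|_1 .
\end{equation}
It estimates $H(u)$ by $A(u)=n_0^{-1}\sum_i\omega_iX_iX_i\tr$, with one of two choices of weights:
\begin{align}
\omega_i&=(2b)^{-1}I\{|Y_i-X_i\tr\hb_0(u)|\le b\}&&\text{on its second batch},\label{eq:ker}\\
\omega_i&=1\Big/\operatorname{clip}\Big(\frac{X_i\tr\{\hb_2(u')-\hb_2(u)\}}{u'-u}\Big)&&\text{on its third batch}.\label{eq:slope}
\end{align}
Here $u'$ is a fixed point of $\cT$ with $|u'-u|=b'$, and clip is the projection onto $[1/f_2,1/f_1]$, where $f_1,f_2$ are the density bounds of Section \ref{sec:theory}. The weights \eqref{eq:slope} are the difference quotients of \citet{HK92}. They use the estimated curve to learn the conditional density more accurately than \eqref{eq:ker} does.

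Given $q$, $\widehat g$ and $A$ at a level $u$, the central machine starts from $\beta=q$ and repeats $R$ times
\begin{equation}\label{eq:iht}
\beta\leftarrow\Top\big(\beta-\eta\{\widehat g+A(\beta-q)\}\big).
\end{equation}
For selection, $\Top$ is replaced by $\Thr_\lambda$, which sets to zero every coordinate $j\ge1$ of absolute value at most $\lambda$. Algorithm \ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Multilevel distributed sparse quantile regression.}\label{alg}
\begin{enumerate}
\item Compute $\hb_0$ on $\cG_J$ by \eqref{eq:pilot}.
\item For $t=1,\ldots,T$:
\begin{enumerate}
\item form \eqref{eq:agg} with $q=\hb_{t-1}$ and $D=J$, using the batches of size $n_t$;
\item use the weights \eqref{eq:slope} if $t\ge3$ and $\cT$ is long (see Section \ref{sec:theory}), and \eqref{eq:ker} otherwise;
\item obtain $\hb_t(u)$ from \eqref{eq:iht} for every $u\in\cG_J$.
\end{enumerate}
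\item (Selection.) Form \eqref{eq:agg} with $q=\hb_T$ and $D=J'$, using the fourth batches of size $n_0$. For every $u\in\cG_{J'}$ run \eqref{eq:iht} with $\Thr_\lambda$ and the weights \eqref{eq:ker}. Let $\widehat S(\tau)$ be the set of nonzero slopes obtained at the largest $u\in\cG_{J'}$ with $u\le\tau$.
\item Return $\hb_T(\cdot)$ and $\widehat S(\cdot)$.
\end{enumerate}
\end{algorithm}

\textbf{Communication complexity.}
In each round a machine receives $\mathcal{O}(Q)$ real vectors and returns at most $2Q+1$ integer vectors. It returns only one if $\cT$ is a point. Proposition \ref{prop:score} shows that each returned vector takes $\mathcal{O}(p)$ bits in expectation. All bit counts in this paper refer to messages sent to the central machine.

\section{Statistical Guarantees}\label{sec:theory}
We now state the convergence rate, the support recovery result and the lower bound. The proofs are in Appendix \ref{app:proofs}.

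\begin{assumption}\label{a:model}
Almost surely, $F(X\tr\beta^*(\tau)|X)=\tau$ for all $\tau\in\cT$. Moreover $|S(\tau)|<s$ for all $\tau\in\cT$, where $2\le s\le p+1$ is an integer.
\end{assumption}

\begin{assumption}\label{a:dens}
Almost surely, $f(\cdot|X)$ is $l_0$-Lipschitz and $f(X\tr\beta^*(\tau)|X)\ge f_1>0$ for all $\tau\in\cT$.
\end{assumption}

\begin{assumption}\label{a:design}
For all unit vectors $v$ and all $x>0$, we have $\Pb(|v\tr X|\ge c_1x)\le2e^{-x^2/2}$ and $\E(v\tr X)^2\ge\lambda_->0$.
\end{assumption}

\begin{assumption}\label{a:size}
With $d=s\log(e(p+1)/s)+\log N$, we have $n\ge C_0^2d$. Here $C_0\ge8$ is a sufficiently large constant depending only on $l_0,f_1,c_1,\lambda_-$.
\end{assumption}

Assumption \ref{a:model} makes $\beta^*(\tau)$ $s$-sparse, intercept included. It does not restrict the union of the supports. An $l_0$-Lipschitz density is bounded by $f_2=\sqrt{l_0}$. When $\cT$ is a point and $N$ is large, all four assumptions follow from those of \citet{WS24}, with their $s$ increased by one.

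Put $\delta=C_0d/n$ and $\zeta=\sqrt{\delta/m}$, and call $\cT$ \emph{long} if $|\cT|\ge2\sqrt\delta$. Define
\[
r_t=\begin{cases}\delta^{(3t+1)/6},&t\ge3\text{ and $\cT$ is long},\\ \delta^{(2t+3)/6},&\text{otherwise},\end{cases}
\qquad T^*=\min\{t\ge0:r_t\le\kappa\zeta\}.
\]
With $\mu=f_1\lambda_-$, $\bar\mu=4c_1^2f_2$, $\eta=1/(2\bar\mu)$ and $\gamma=1-\eta\mu/2$, the tuning parameters are
\begin{gather*}
\bar s=s+\lceil s(\gamma^{-1/2}-1)^{-2}\rceil,\qquad R=\lceil2\log N/\log(1/\gamma)\rceil,\qquad J=\lceil\tfrac12\log_2(1/\zeta)\rceil,\\
b=(d/n)^{1/3},\qquad b'=\delta^{7/12},\qquad\lambda_0=C_1\sqrt{d/(sn)},
\end{gather*}
where $C_1$ is the constant in the proof of Lemma \ref{lem:pilot}. Finally, $J'$ is the least nonnegative integer with $L2^{J'}\ge\sqrt{N/\log(pN)}$.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{a:model}--\ref{a:size} hold and let $0\le T\le T^*$. With probability at least $1-1/N$,
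\begin{equation}\label{eq:rate}
\sup_{\tau\in\cT}\big|\hb_T(\tau)-\beta^*(\tau)\big|_2\le C\kappa\sqrt{\frac dN}+r_T .
\end{equation}
For $T=T^*$ the right side is at most $C\kappa\sqrt{d/N}$. In each round, each machine sends at most $CQp$ bits in expectation.
\end{theorem}

Taking $Q=L^2$ gives $\kappa\le\sqrt2$ and the uniform rate $\sqrt{d/N}$. When $s\log(ep/s)\gtrsim\log N$, this is the minimax rate for a single level on pooled data \citep{WH24}. Taking $Q=1$ estimates the whole curve from three vectors per machine per round, at the cost of a factor $\log m$ in the error. The number of rounds satisfies
\begin{equation}\label{eq:rounds}
T^*\le\Big\lceil\frac{3\log m}{2\log(1/\delta)}\Big\rceil,\qquad\text{and}\qquad
T^*\le\Big\lceil\frac23+\frac{\log m}{\log(1/\delta)}\Big\rceil\quad\text{if $\cT$ is long}.
\end{equation}
In particular $T^*\le1+\log N\le n/4$, and $T^*$ is bounded in the regime of \citet{WS24}. In that regime, for fixed $t$, the remainder in \eqref{eq:old} exceeds $r_t$ by a factor of order at least $s^{t/2}$. On a long interval there is a further gain of order $(n/d)^{(t-2)/6}$ for $t\ge3$.

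We turn to support recovery. The curve $\beta^*$ is continuous, so a \textit{beta-min} condition must fail near any level where the support changes. We therefore impose it level by level. Call $\tau$ \emph{$\theta$-strong} if $|\beta^*_j(\tau)|\ge\theta$ for every $j\in S(\tau)$.

\begin{theorem}\label{thm:supp}
Let Assumptions \ref{a:model}--\ref{a:size} hold, let $s^{5/2}\log(pN)\le n$, and take $T=T^*$. Put $\lambda_*=\kappa\sqrt{\log(pN)/N}$. There are constants $C_2,C_3$ such that, with $\lambda=C_2\lambda_*$,
\[
\Pb\big(\widehat S(\tau)=S(\tau)\text{ for every $C_3\lambda_*$-strong }\tau\in\cT\big)\ge1-1/N .
\]
The selection round costs each machine at most $CQp$ bits in expectation.
\end{theorem}

Theorem 3.10 of \citet{WS24} treats one level, assumes the irrepresentable condition, and has the maximal absolute row sum of $H_{SS}^{-1}$ as an extra factor in its threshold. Theorem \ref{thm:supp} removes these three restrictions and raises the admissible sparsity exponent from $1/3$ to $2/5$.

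It remains to ask whether the factor $\kappa$ is necessary. In a \emph{protocol}, the central machine may send arbitrary messages free of charge, for any number of rounds, and the other machines answer with prefix-free binary strings. Shared randomness and unlimited computation are allowed. Let $\mathcal{P}(s)$ be the class of distributions that satisfy Assumptions \ref{a:model}--\ref{a:design} with $\cT=[1/4,3/4]$, $l_0=2$, $f_1=1/2$ and $c_1=\lambda_-=1$. A protocol has \emph{budget} $B$ if the expected total length of the answers is at most $mB$ under every distribution in the class.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,M_0>0$ with the following property. Let $M=\min(m,n)\ge M_0$, $p\ge M_0$, $\log p\le n$, and let $\theta>0$ satisfy
\[
\theta^2\le\frac cN\max\left[\log p,\ \min\left\{\frac{p\log^3M}{B},\,M^{1/4}\right\}\right].
\]
For any protocol with budget $B$ and outputs $\hb(\cdot)$, $\widehat S(\cdot)$, each of the events
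\[
\Big\{\sup_{\tau\in\cT}|\hb(\tau)-\beta^*(\tau)|_\infty<\theta/2\Big\},\qquad
\big\{\widehat S(\tau)=S(\tau)\text{ for every $\theta$-strong }\tau\in\cT\big\}
\]
has probability less than $1/2$ under some distribution in $\mathcal{P}(2)$.
\end{theorem}

Let $\theta^*(B)$ be the infimum of the $\theta$ for which some protocol with budget $B$ gives the second event probability at least $3/4$ throughout $\mathcal{P}(s)$.

\begin{corollary}\label{cor:sharp}
Fix $c_*,\nu>0$ and $r<2/5$. Suppose $\min(m,n,p)\ge N^{c_*}$, $p\le N^\nu$ and $2\le s\le\min(n^r,p+1)$. For large $N$ and all $B\ge Cp$,
\[
\theta^*(B)\asymp\sqrt{\frac{\log N}{N}\left(1+\frac{p\log^2N}{B}\right)},
\]
with constants depending only on $c_*,\nu,r$. Algorithm \ref{alg} attains this order in a bounded number of rounds. If $s$ is bounded, the same expression is the minimax rate, in probability, for $\sup_\tau|\hb(\tau)-\beta^*(\tau)|_2$ under budget $B$.
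\end{corollary}

Hence $\mathcal{O}(p)$ bits per machine reach the pooled threshold at one level, while the whole curve takes $\Theta(p\log^2N)$ bits.

\begin{remark}
For growing $s$, the lower bound is sharp for support recovery, but it does not match Theorem \ref{thm:rate} in the $\ell_2$-norm. We do not claim that the communication is optimal for that loss. Our tuning uses $s$ and the constants in the assumptions, as does the theoretical tuning of \citet{WS24}.
\end{remark}

\section{Conclusion}
Sharing score increments among machines lets a distributed system estimate the whole sparse quantile curve at the pooled rate. The communication exceeds that for one level by a factor $\log^2m$, and this factor is necessary in the regime of Corollary \ref{cor:sharp}. The estimated curve also gives a better Hessian estimate, which lowers the number of rounds. Our study is theoretical and reports no experiments. Data-driven tuning, simultaneous confidence bands, and the exact cost of $\ell_2$-estimation with growing sparsity are left for future work.

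\appendix

\section{Proof of the Main Results}\label{app:proofs}
Assumptions \ref{a:model}--\ref{a:size} are in force in Sections \ref{app:lem}--\ref{app:supp}. Until $C_0$ is fixed in Section \ref{app:rate}, the constants $C$ do not depend on it. Note that $\delta\le1/C_0$, and that $\cG_J$ and $\cG_{J'}$ have at most $N^3$ points.

\subsection{Some Technical Lemmas}\label{app:lem}
We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM13}. If the $W_i$ are independent and $\sum_i\E|W_i|^k\le k!\,\sigma^2c^{k-2}/2$ for all integers $k\ge2$, then $|\sum_i(W_i-\E W_i)|\le\sigma\sqrt{2x}+cx$ with probability at least $1-2e^{-x}$.

For a vector $y$ and a symmetric matrix $A$, put
\[
|y|_\star=\max_{|I|\le2\bar s}|y_I|_2,\qquad\|A\|_\star=\max_{|I|\le5\bar s}\|A_{II}\|_{op}.
\]
If $v$ is $3\bar s$-sparse, then $|Av|_\star\le\|A\|_\star|v|_2$. Let $\mathcal{V}$ be a union of minimal $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $k=\min(5\bar s,p+1)$. Then
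\begin{equation}\label{eq:net}
\log|\mathcal{V}|\le k\log\frac{9e(p+1)}k\le Cd,\qquad
|y|_\star\le2\max_{v\in\mathcal{V}}|v\tr y|,\qquad
\|A\|_\star\le2\max_{v\in\mathcal{V}}|v\tr Av|.
\end{equation}

\begin{lemma}\label{lem:pop}
(a) The eigenvalues of $H(\tau)$ lie in $[\mu,\bar\mu]$, and $|G(\beta^*(\tau)+v,\tau)-H(\tau)v|_2\le C|v|_2^2$ for all $v$.

(b) If $|\cT|>0$, then almost surely $\tau\mapsto X\tr\beta^*(\tau)$ has the derivative $1/f(X\tr\beta^*(\tau)|X)$, which is $C$-Lipschitz. In the $\ell_2$-norm, $\beta^*$ is $C$-Lipschitz and lies within $Ch_l^2$ of its linear interpolant on $\cG_l$.
\end{lemma}
\begin{proof}
The eigenvalue bounds follow from $f_1\le f(X\tr\beta^*(\tau)|X)\le f_2$ and from $\lambda_-\le\E(y\tr X)^2\le4c_1^2$ for unit $y$. By Taylor's formula, the inner product of the remainder with a unit vector $y$ is at most $(l_0/2)\E\{|y\tr X|(v\tr X)^2\}\le C|v|_2^2$.

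For (b), $F(\cdot|X)$ is monotone and continuously differentiable, with positive derivative at $X\tr\beta^*(\tau)$. The inverse function theorem gives the stated derivative. It is bounded by $1/f_1$ and is therefore $l_0/f_1^3$-Lipschitz. So the Lipschitz and interpolation bounds hold almost surely for $X\tr\beta^*(\cdot)$. They pass to $\beta^*$ because $\lambda_-|v|_2^2\le\E(v\tr X)^2$.
\end{proof}

\begin{lemma}\label{lem:pilot}
With probability at least $1-N^{-3}$, $\max_{u\in\cG_J}|\hb_0(u)-\beta^*(u)|_2\le C\sqrt{d/n}$.
\end{lemma}
\begin{proof}
Fix $u$ and $\varrho>0$. Let $\mathcal{K}=\{v:|v|_2\le\varrho,\ |v|_1\le4\sqrt s\varrho\}$. Separating the $s$ largest entries of a vector $y$ from the others shows that $\sup_{v\in\mathcal{K}}|v\tr y|\le5\varrho|y|_\star$. Let $\mathcal{L}(v)$ be the empirical check loss at $\beta^*(u)+v$ minus that at $\beta^*(u)$, and put $Z=\sup_{\mathcal{K}}|\mathcal{L}-\E\mathcal{L}|$.

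The check loss is $1$-Lipschitz. Symmetrization and the contraction inequality \citep[Theorem 4.12]{LT91}, each of which costs a factor $2$ in any $L_k$-norm, give
\[
\|Z\|_{L_k}\le20\varrho\,\Big\|\,\big|n_0^{-1}\textstyle\sum_i\epsilon_iX_i\big|_\star\Big\|_{L_k}\le C\varrho\sqrt{(d+k)/n},\qquad k\ge1.
\]
Here the $\epsilon_i$ are independent signs, and the last step uses \eqref{eq:net} and Assumption \ref{a:design}. Markov's inequality with $k=6d$ yields a constant $C_1$ such that $Z\le C_1\varrho\sqrt{d/n}$ with probability at least $1-N^{-6}$.

Take $\varrho=13C_1\sqrt{d/n}/\mu$. For large $C_0$, Lemma \ref{lem:pop}(a) gives
\[
\E\mathcal{L}(v)=\int_0^1v\tr G(\beta^*(u)+xv,u)\,dx\ge\mu|v|_2^2/4,\qquad v\in\mathcal{K}.
\]
On $\mathcal{K}$, the penalized objective therefore exceeds its value at $v=0$ by at least
\[
\mu|v|_2^2/4-C_1\varrho\sqrt{d/n}+\lambda_0\big(|v|_1-2\sqrt s|v|_2\big).
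\]
If $|v|_1=4\sqrt s\varrho$, this is at least $C_1\varrho\sqrt{d/n}>0$. If $|v|_2=\varrho$, it is at least $\mu\varrho^2/4-3C_1\varrho\sqrt{d/n}>0$. By convexity, $\widetilde\beta(u)-\beta^*(u)\in\mathcal{K}$. Since $\Top$ gives a best $\bar s$-sparse approximation, it at most doubles the error. A union bound over $u$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:hess}
Condition on the curve used in \eqref{eq:ker} or \eqref{eq:slope}, and suppose it is within $a$ of $\beta^*$ in the $\ell_2$-norm throughout $\cT$. With probability at least $1-N^{-3}$, simultaneously over any fixed set of at most $N^3$ levels,
\[
\|A(u)-H(u)\|_\star\le\begin{cases}C\{(d/n)^{1/3}+a\}&\text{for \eqref{eq:ker}},\\ C\{\sqrt{d/n}+b'+a/b'\}&\text{for \eqref{eq:slope}}.\end{cases}
\]
\end{lemma}
\begin{proof}
In both cases the curve is independent of the batch. Write $f_u=f(X\tr\beta^*(u)|X)$.

For \eqref{eq:ker}, $|\E(\omega|X)-f_u|\le l_0(b+|X\tr e|)$ for a fixed $e$ with $|e|_2\le a$. Hence $\|\E A-H\|_{op}\le C(b+a)$. For unit $v$ we have $\E\{\omega(v\tr X)^2\}^k\le k!\,C^kb^{1-k}$. Bernstein's inequality and \eqref{eq:net} give $\|A-\E A\|_\star\le C\{\sqrt{d/(nb)}+d/(nb)\}\le Cb$.

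For \eqref{eq:slope}, Lemma \ref{lem:pop}(b) shows that the difference quotient is within $Cb'+|X\tr e|/b'$ of $1/f_u$, for a fixed $e$ with $|e|_2\le2a$. The map $1/\operatorname{clip}(\cdot)$ is $f_2^2$-Lipschitz and sends $1/f_u$ to $f_u$. Thus $\|\E A-H\|_{op}\le C(b'+a/b')$. Since $0\le\omega\le f_2$, Bernstein's inequality and \eqref{eq:net} give $\|A-\E A\|_\star\le C\sqrt{d/n}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:score} and Proposition \ref{prop:solver}}
The first proposition controls the aggregated score. The second is a deterministic statement about the iteration \eqref{eq:iht}.

\begin{proposition}\label{prop:score}
Let $q$ be a fixed curve. Each vector reported in Section \ref{sec:agg} can be sent with at most $Cp$ bits in expectation. Suppose further that $q$ is the linear interpolant of its values on $\cG_J$, and that $|q(u)-\beta^*(u)|_2\le a$ on $\cG_J$. Put $\xi(u)=\widehat g(u)-G(q(u),u)$. For every $u\in\cG_D$, unit vector $v$ and $x>0$, with probability at least $1-8e^{-x}$,
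\begin{equation}\label{eq:score}
|v\tr\xi(u)|\le C\sqrt{\frac{x(\kappa^2+aL^22^J)}{mn'}}+C\,\frac{xL2^D}{mn'} .
\end{equation}
\end{proposition}
\begin{proof}
For two levels $u,u'$, let
\[
\Delta=I(Y\le X\tr q(u))-I(Y\le X\tr q(u'))-(u-u'),\qquad w=|u-u'|+|q(u)-q(u')|_2 .
\]
Then $|\Delta|\le2$ and $\E(|\Delta|\,|X)\le f_2|X\tr\{q(u)-q(u')\}|+|u-u'|$. The Cauchy--Schwarz inequality and Assumption \ref{a:design} give
\begin{equation}\label{eq:mom}
\E|\Delta\,v\tr X|^k\le k!\,C^kw,\qquad k\ge2.
\end{equation}
The same bound holds with $w=1$ for the summands of a score. Each coordinate of $y_k-y_1$ therefore has mean zero and variance at most $Cw/n'$. The corresponding integer $z$ has $\E|z|\le C$, and a signed unary code sends it in $|z|+2$ bits. This proves the first claim.

By Lemma \ref{lem:pop}(b), $q$ is Lipschitz with constant $C+2a/h_J$ if $|\cT|>0$; otherwise there are no increments. So an increment over a distance at most $h_l$ has $w\le C\chi2^{-l}$, where $\chi=h_0+a2^J$. We first ignore rounding and apply Bernstein's inequality separately to the three terms of \eqref{eq:agg}.

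The first term has $\sigma^2\le C/(mn')$ and $c\le C/(mn')$. In the second term, different values of $l$ use disjoint groups of machines, so all summands are independent. By \eqref{eq:mom} and \eqref{eq:L},
\[
\sigma^2\le C\sum_{l=1}^L\frac{\chi2^{-l}}{n'2^{L-l+1}}\le\frac{C\chi L^2}{mn'},\qquad
c\le\frac{C2^{D-L}}{n'}\le\frac{CL2^D}{mn'} .
\]
The third term vanishes unless $D>L$. In that case it is an increment over a distance at most $h_L$, so $\sigma^2\le C\chi2^{-L}/n'\le C\chi L/(mn')$ and $c\le C/n'\le CL2^D/(mn')$.

Given the data, the rounding errors are centered and independent across messages and coordinates, and each is bounded by $\sqrt{w/n'}$. By Hoeffding's inequality, their contribution to $v\tr\xi(u)$ is sub-Gaussian with variance proxy at most $1/(mn')+C\sum_l\chi2^{-l}/(n'm_l)\le C(1+\chi L^2)/(mn')$. Since $1+\chi L^2=\kappa^2+aL^22^J$, adding the four bounds proves \eqref{eq:score}.
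\end{proof}

\begin{proposition}\label{prop:solver}
Let $\|A-H(u)\|_\star\le\mu/2$ and let $q$ be a $2\bar s$-sparse vector. Let $\beta^\circ$ vanish outside a set $S\ni0$ with $|S|\le s$, and put $z=\widehat g+A(\beta^\circ-q)$.

(a) The output of \eqref{eq:iht} is within $|q-\beta^\circ|_2/N+C|z|_\star$ of $\beta^\circ$ in the $\ell_2$-norm.

(b) Put $\alpha=1-\sqrt\gamma$ and suppose that
\[
z_S=0,\qquad\eta|z|_\infty\le\alpha\lambda,\qquad|q-\beta^\circ|_2\le\sqrt s\lambda,\qquad
|\beta^\circ_j|\ge\lambda/\alpha\ \text{ for }j\in S\setminus\{0\}.
\]
With $\Thr_\lambda$ in place of $\Top$, the nonzero slopes of the output are indexed exactly by $S\setminus\{0\}$.
\end{proposition}
\begin{proof}
We have $\|\mathrm{Id}-\eta A\|_\star\le\gamma$. At an iterate $\beta$, the vector to be thresholded is $y=\beta^\circ+v-\eta z$, where $v=(\mathrm{Id}-\eta A)(\beta-\beta^\circ)$. If $\beta-\beta^\circ$ is $3\bar s$-sparse, then $|v|_\star\le\gamma|\beta-\beta^\circ|_2$. Let $\beta^+$ be the next iterate.

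(a) Let $I$ be the set of retained coordinates. Then $|y_{S\setminus I}|_2^2\le\frac s{\bar s-s}|y_{I\setminus S}|_2^2$, and so
\[
|\beta^+-\beta^\circ|_2\le|(y-\beta^\circ)_{I\cup S}|_2+|y_{S\setminus I}|_2
\le\gamma^{-1/2}|y-\beta^\circ|_\star\le\sqrt\gamma\,|\beta-\beta^\circ|_2+C|z|_\star .
\]
Iterate this and use $\gamma^{R/2}\le1/N$.

(b) We claim that $\sqrt\gamma\,|\beta^+_j-\beta^\circ_j|\le|v_j|$ for every $j$. If $j\in S$ is retained, the error equals $v_j$. If $j\in S$ is removed, then $|v_j|\ge|\beta^\circ_j|-\lambda\ge\sqrt\gamma|\beta_j^\circ|$. If $j\notin S$ is removed, the error is zero. If $j\notin S$ is retained, then $|v_j|\ge|\beta_j^+|-\alpha\lambda\ge\sqrt\gamma|\beta^+_j|>\sqrt\gamma\lambda$.

Suppose that $\beta-\beta^\circ$ is $3\bar s$-sparse with norm at most $\sqrt s\lambda$, as it is at the start. Then $|v|_\star\le\gamma\sqrt s\lambda$, so fewer than $s$ coordinates outside $S$ are retained. Hence $\beta^+-\beta^\circ$ is $2s$-sparse, and the claim gives $|\beta^+-\beta^\circ|_2\le\sqrt\gamma|\beta-\beta^\circ|_2$. By induction, the final error is at most $\sqrt s\lambda/N<\lambda$. A false or missed slope would cause an error larger than $\lambda$.
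\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
The bit count follows from Proposition \ref{prop:score}. Put $a_t=\max_{u\in\cG_J}|\hb_t(u)-\beta^*(u)|_2$. Since $h_J^2\le\zeta$, Lemma \ref{lem:pop}(b) gives
\begin{equation}\label{eq:interp}
\sup_{\tau\in\cT}|\hb_t(\tau)-\beta^*(\tau)|_2\le a_t+C\zeta .
\end{equation}
We show by induction that $a_t\le r_t$ for $t<T$ and that $a_T\le r_T+\kappa\zeta$. Lemma \ref{lem:pilot} gives $a_0\le r_0$ for large $C_0$. Let $1\le t\le T$, assume the claim for the earlier rounds, and put $\pi_t=2^{T-t}$.

\emph{The score.} The batches of round $t$ are independent of $\hb_{t-1}$. Apply \eqref{eq:score} with $a=r_{t-1}$ and $x=Cd$, and take a union bound over $\mathcal{V}\times\cG_J$. We have $d/(mn_t)\le8\pi_t\zeta^2/C_0$ and $2^J\le2\zeta^{-1/2}$. Hence, with probability at least $1-N^{-3}$,
\[
\max_u|\xi(u)|_\star\le CC_0^{-1/2}\big\{\pi_t^{1/2}\kappa\zeta+\pi_t^{1/2}r_{t-1}^{1/2}L\zeta^{3/4}+\pi_tL\zeta^{3/2}\big\}.
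\]
Because $L\asymp\log m$, we have $L\zeta^{1/2}\le C$ and $L\zeta^{1/12}\le C\delta^{1/24}$. Moreover $r_{t-1}^{1/2}\delta^{1/24}\le r_t^{1/3}$. For $t=1$ and $t=2$ this amounts to $7/24\ge5/18$ and $11/24\ge7/18$. For $t\ge3$ it follows from $r_{t-1}\le\delta$ and $r_t\ge\delta^{1/2}r_{t-1}$. The middle term in braces is therefore at most $C(\pi_t\zeta)^{2/3}r_t^{1/3}\le C(\pi_t\zeta+r_t)$, and
\begin{equation}\label{eq:xi}
\max_u|\xi(u)|_\star\le CC_0^{-1/2}(\pi_t\kappa\zeta+r_t).
\end{equation}

\emph{The Hessian.} If \eqref{eq:ker} is used, then $r_t/r_{t-1}=\delta^{1/3}$, and by \eqref{eq:interp} Lemma \ref{lem:hess} applies with $a=C\sqrt\delta$. If \eqref{eq:slope} is used, then $r_t/r_{t-1}=\delta^{1/2}$. In this case $T^*\ge3$ implies $\zeta<r_2$, so the lemma applies with $a=Cr_2=C(b')^2$. In both cases $\delta\le1/C_0$ gives
\begin{equation}\label{eq:A}
\max_u\|A(u)-H(u)\|_\star\le CC_0^{-1/12}\,r_t/r_{t-1},
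\end{equation}
which is at most $\mu/2$ for large $C_0$.

\emph{The update.} Apply Proposition \ref{prop:solver}(a) with $q=\hb_{t-1}(u)$ and $\beta^\circ=\beta^*(u)$. Suppressing $u$,
\begin{equation}\label{eq:z}
z=\xi+\{G(q,u)-H(q-\beta^*)\}+(H-A)(q-\beta^*).
\end{equation}
The second term has norm at most $Cr_{t-1}^2\le C\delta^{1/6}r_t$. The optimization error is at most $1/N\le C_0^{-1/2}\zeta$. Together with \eqref{eq:xi} and \eqref{eq:A}, this gives
\[
a_t\le CC_0^{-1/12}(r_t+\pi_t\kappa\zeta)\le\tfrac13(r_t+\pi_t\kappa\zeta),
\]
where we now fix $C_0$ large enough. For $t=T$ this proves the claim. For $t<T$, use $T\le T^*$ and $r_{j+1}\le r_j/2$ to get $\kappa\zeta<r_{T-1}\le2r_t/\pi_t$. Hence $a_t\le r_t$.

The total failure probability is at most $(2T+1)N^{-3}\le N^{-2}$. Since $\zeta=\sqrt{C_0d/N}$, \eqref{eq:interp} yields \eqref{eq:rate}. \qed

\subsection{Proof of Theorem \ref{thm:supp}}\label{app:supp}
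Here the constants $C$ do not depend on $C_2$ or $C_3$. Work on the event of the preceding proof, and let $q=\hb_{T^*}$. We have $d\le Cs\log(pN)$ and $s^{5/2}\log(pN)\le n$. By Theorem \ref{thm:rate} and Lemma \ref{lem:hess}, outside an event of probability $N^{-3}$,
\begin{equation}\label{eq:sel}
|q(u)-\beta^*(u)|_2\le C\sqrt s\lambda_*,\qquad
\|A(u)-H(u)\|_\star\le\min\{\mu/2,\ Cs^{-1/2}\},\qquad u\in\cG_{J'}.
\end{equation}
Also $s\lambda_*\le\kappa/\sqrt m\le C$ and $h_{J'}\le h_0L\sqrt{\log(pN)/N}\le\lambda_*$.

Fix $u\in\cG_{J'}$ and consider the levels $\tau$ that step 3 of Algorithm \ref{alg} assigns to $u$. Their coefficient vectors are within $C\lambda_*$ of each other. For large $C_3$, the $C_3\lambda_*$-strong levels among them therefore share one support. If there is such a level, fix one, call it $\tau'$, and put $\bar\beta=\beta^*(\tau')$ and $S=S(\tau')\cup\{0\}$. These choices are deterministic. We suppress $u$ from now on.

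Let $\bar z=\widehat g+A(\bar\beta-q)$. It equals the right side of \eqref{eq:z} plus $A(\bar\beta-\beta^*)$. By \eqref{eq:sel} and Lemma \ref{lem:pop},
\[
\bar z=\xi+e,\qquad|e|_\star\le C(s\lambda_*^2+\lambda_*)\le C\lambda_* .
\]
Define vectors $\Delta^0$ and $\Delta$, supported on $S$, by $\Delta^0_S=H_{SS}^{-1}\xi_S$ and $\Delta_S=A_{SS}^{-1}\bar z_S$. Each coordinate of $\Delta^0$ and of $\xi-H\Delta^0$ is the inner product of $\xi$ with a deterministic vector of norm at most $C$. Apply \eqref{eq:score} with $a=2\kappa\zeta$, $D=J'$, $n'=n_0$ and $x=C\log(pN)$. Here $aL^22^J\le4\kappa L^2m^{-1/4}\le C\kappa^2$, and $L2^{J'}\le C\sqrt{N/\log(pN)}$ because $N/\log(pN)\ge m$. Thus, with probability at least $1-N^{-3}$, for all such $u$,
\[
|\Delta^0|_\infty+|\xi-H\Delta^0|_\infty\le C\lambda_*,\qquad\text{and hence}\qquad|\Delta^0|_2\le C\sqrt s\lambda_* .
\]
Since $A_{SS}(\Delta-\Delta^0)_S=e_S+(H-A)_{SS}\Delta_S^0$, \eqref{eq:sel} gives $|\Delta-\Delta^0|_2\le C\lambda_*$.

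Take $\beta^\circ=\bar\beta-\Delta$. The vector $z$ of Proposition \ref{prop:solver} is then
\[
z=\bar z-A\Delta=(\xi-H\Delta^0)+e+(H-A)\Delta^0-A(\Delta-\Delta^0).
\]
It satisfies $z_S=0$ and $|z|_\infty\le C\lambda_*$. Furthermore $|q-\beta^\circ|_2\le C\sqrt s\lambda_*$, and $|\beta_j^\circ|\ge(C_3-C)\lambda_*$ for $j\in S\setminus\{0\}$. Choosing first $C_2$ and then $C_3$ large verifies the conditions of Proposition \ref{prop:solver}(b). The selected set is therefore $S(\tau')$. The total failure probability is at most $N^{-2}+2N^{-3}\le1/N$, and the bit count follows from Proposition \ref{prop:score}. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:sharp}}
Auxiliary notation in this subsection is local. Constants are absolute, $c\le1$, and $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly in everything else.

Let $x_1,\ldots,x_p$ be independent uniform signs, so that Assumption \ref{a:design} holds with $c_1=\lambda_-=1$. Let $U$ be independent of them. Its density equals $1$ on $\cT=[1/4,3/4]$ and decreases linearly to $0$ at $-1/4$ and $5/4$. Then $\Pb(U\le\tau)=\tau$ on $\cT$. Fix a smooth function $\phi$ supported in $[-1,1]$ with $0\le\phi\le1=\phi(0)$.

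First suppose $\theta^2\le c\log p/N$, so that $\theta^2\le c/m$. For small $c$, the laws of $Y=U+\theta x_j\phi(4U-2)$, $1\le j\le p$, belong to $\mathcal{P}(2)$. Their likelihood ratios with respect to the law of $Y=U$ are $1+\mathcal{O}(\theta)$. For uniform $j$, the mutual information between $j$ and the pooled sample is therefore at most $CN\theta^2\le Cc\log p$. On either event in the theorem, the output at $\tau=1/2$ determines $j$. Fano's inequality proves the assertion in this case.

It remains to treat
\begin{equation}\label{eq:theta}
N\theta^2\le c\min\{p\log^3M/B,\ M^{1/4}\}.
\end{equation}

\emph{Step 1: logarithmic spikes.}
Put $K=\lfloor(\log_2M)/40\rfloor$ and $W=2^K$. Divide $\cT$ into $W$ windows of length $h=1/(2W)$. For $a$ in the middle half of a window, let
\[
\psi_a(y)=\psi(y-a),\qquad\psi(y)=\frac1K\sum_{l=1}^K\phi(2^{l+2}y/h).
\]
This function is supported inside the window, and $0\le\psi_a\le1=\psi_a(a)$. We have $|\psi'|\le\Gamma$ and $|\psi''|\le\Gamma^2$, where $\Gamma=C4^K\le CM^{1/20}$. The Fourier transform of $\phi'$ at frequency $\xi$ is bounded by $C\min(|\xi|,1/|\xi|)$. Summing over the dyadic scales gives
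\begin{equation}\label{eq:fourier}
\sup_\xi\big|\widehat{\psi'}(\xi)\big|\le C/K .
\end{equation}
This bound is the source of the squared logarithm.

A configuration $\omega$ consists of $\sigma\in\{0,1\}^W$ and, for each window $w$, a mark $(j_w,a_w)$. Here $1\le j_w\le p$, and $a_w$ lies in the middle half of the window. Let $P_\omega$ be the law under which
\[
Y=U+\theta\sum_w\sigma_wx_{j_w}\psi_{a_w}(U).
\]
By \eqref{eq:theta}, $\theta\Gamma^2=o(1)$. So the map $U\mapsto Y$ is increasing and preserves every window. On $\cT$ the conditional density is $1+o(1)$, with derivative $o(1)$. Thus $P_\omega\in\mathcal{P}(2)$. In window $w$, the only slope that can be nonzero is $\beta^*_{j_w}(\tau)=\theta\sigma_w\psi_{a_w}(\tau)$. Call $w$ \emph{empty} if $\sigma_w=0$.

On either event in the theorem, the output determines $\sigma$. For the first event, put $\widehat\sigma_w=1$ if some estimated slope reaches $\theta/2$ in absolute value in window $w$. For the second, put $\widehat\sigma_w=1$ if $\widehat S(\tau)\ne\emptyset$ somewhere in the window. This is correct because every level in an empty window is $\theta$-strong, and so is $a_w$. It therefore suffices to derive a contradiction from
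\begin{equation}\label{eq:succ}
P_\omega(\widehat\sigma=\sigma)\ge1/2\quad\text{for every }\omega.
\end{equation}

\emph{Step 2: information in the answers.}
Fix $\omega$. In Steps 2--4, expectations are taken under $P_\omega$. Let $\cF_0$ be generated by the randomness of the protocol, the data of $\cM_1$ and all responses $Y_i$. Let $\cF$ be generated by $\cF_0$ and the answers. Then $\widehat\sigma$ is $\cF$-measurable.

Given $\cF_0$, the local data sets are independent. Prescribing the answers imposes one separate constraint on the data of each machine. Hence the local data sets remain independent given $\cF$.

On an empty window the conditional density of $Y$ is $1$, whatever $X$ is. Let $\mathcal{I}$ be the set of $i\notin\cM_1$ for which $Y_i$ lies in an empty window. Given $\cF_0$, the variables $x_{ij}$ with $i\in\mathcal{I}$ and $1\le j\le p$ are therefore independent uniform signs. Put $c_{ij}=\E(x_{ij}|\cF)$. By Pinsker's inequality, $\E(c_{ij}^2|\cF_0)/2$ is at most the mutual information between $x_{ij}$ and the answers, given $\cF_0$. By independence, these informations sum to at most the conditional entropy of the answers. The answers form a prefix-free code, so this entropy has expectation at most $mB\log2$. Thus
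\begin{equation}\label{eq:info}
\E\sum_{i\in\mathcal{I}}\sum_{j=1}^pc_{ij}^2\le2mB .
\end{equation}

\emph{Step 3: adding one spike.}
Let $w$ be an empty window with mark $(j,a)$, and let $\omega^{+w}$ be obtained by setting $\sigma_w=1$. The likelihood ratio of $P_{\omega^{+w}}$ to $P_\omega$ for one observation is $1$ outside the window. Inside it equals $1/\{1+\theta x_j\psi_a'(u)\}$, where $u+\theta x_j\psi_a(u)=Y$. Since $|u-Y|\le\theta$, the ratio is in both cases
\[
1-\theta x_j\psi_a'(Y)+\mathcal{O}(\theta^2\Gamma^2).
\]
The ratio has mean one and the linear term has mean zero, so the remainder has mean zero. Put $\upsilon=n\theta^2\Gamma^2$. By \eqref{eq:theta},
\begin{equation}\label{eq:ups}
m\upsilon\le CM^{0.35},\qquad\upsilon=o(1),\qquad m\upsilon^2=o(1),\qquad m\upsilon\Gamma^4/n=o(1).
\end{equation}
Let $\Lambda_k$ be the product of these ratios over machine $k$. Expand it in the centered ratios. The terms of order at least two are orthogonal and have total second moment at most $(1+C\upsilon/n)^n-1-C\upsilon=\mathcal{O}(\upsilon^2)$. Therefore
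\[
\Lambda_k-1=-\theta S_k+R_k,\qquad S_k=\sum_{i\in\cM_k}x_{ij}\psi_a'(Y_i),\qquad\E R_k^2\le C\upsilon^2 .
\]
Given the responses, $S_k$ is a weighted sum of independent signs, so $\E(\theta S_k)^4\le3\upsilon^2$.

Let $Z_k=\E(\Lambda_k-1|\cF)$ and $V_w=\sum_k\E Z_k^2$. By conditional independence, the likelihood ratio on $\cF$ is $\prod_k(1+Z_k)$. For the same reason, $\E Z_kZ_{k'}=\E(\Lambda_k-1)(\Lambda_{k'}-1)=0$ for $k\ne k'$. The inequalities of Jensen and Markov give $P_\omega(\max_k|Z_k|>1/2)\le Cm\upsilon^2=o(1)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
P_\omega\Big(\prod_k(1+Z_k)<e^{-K/2}\Big)
\le o(1)+P_\omega\Big(\Big|\sum_kZ_k\Big|>\frac K4\Big)+P_\omega\Big(\sum_kZ_k^2>\frac K4\Big)
\le o(1)+\frac{20V_w}K .
\]
Combining this with \eqref{eq:succ}, we obtain
\begin{equation}\label{eq:miss}
P_{\omega^{+w}}(\widehat\sigma=\sigma)\ge e^{-K/2}\big\{1/2-o(1)-20V_w/K\big\}.
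\end{equation}

\emph{Step 4: averaging over the mark.}
The law $P_\omega$ and the variables $c_{ij}$ do not depend on the marks of empty windows. Let $\operatorname{Av}$ denote the average over uniform $(j,a)$. View $\Phi(y)=(\psi'_a(y))_a$ as an element of $L_2$ of the uniform law of $a$. Its norm is at most $\Gamma$. Put $\mathcal{B}_k=\sum_{i\in\cM_k}\Phi(Y_i)\otimes\Phi(Y_i)$. The response has density $1$ on window $w$, and $a$ has density $2/h$. For a unit element $g$, Plancherel's identity and \eqref{eq:fourier} give
\[
\langle g,(\E\mathcal{B}_k)g\rangle=n\int\Big\{\frac2h\int\psi'(y-a)g(a)\,da\Big\}^2dy\le\frac{Cn}{hK^2}.
\]
The squared Hilbert--Schmidt norm of $\mathcal{B}_k-\E\mathcal{B}_k$ has mean at most $n\Gamma^4$, and $hK^2\le1$. Hence the event $\mathcal{E}_k=\{\|\mathcal{B}_k\|_{op}\le(C+1)n/(hK^2)\}$ fails with probability at most $\Gamma^4/n$. It depends only on the responses. On $\mathcal{E}_k$,
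\[
\operatorname{Av}\{\E(S_k|\cF)\}^2=\operatorname{Av}\Big\{\sum_{i\in\cM_k}c_{ij}\psi'_a(Y_i)\Big\}^2
\le\frac{Cn}{hK^2p}\sum_{j=1}^p\ \sum_{i\in\cM_k:\,Y_i\in w}c_{ij}^2 .
\]
On the complement of $\mathcal{E}_k$, and for $k=1$, we use Jensen's inequality and $\theta^2\E(S_k^2|Y_1,\ldots,Y_N)\le\upsilon$. These terms and the remainders $R_k$ contribute at most $C(m\upsilon\Gamma^4/n+\upsilon+m\upsilon^2)$ to $V_w$, which is $o(1)$ by \eqref{eq:ups}. Now sum over the empty windows. By \eqref{eq:info}, \eqref{eq:theta} and $1/h=2W$,
\begin{equation}\label{eq:V}
\sum_{w\text{ empty}}\operatorname{Av}V_w\le W\Big\{\frac{CN\theta^2B}{pK^2}+o(1)\Big\}\le W\{CcK+o(1)\}.
\end{equation}

\emph{Step 5: some spike is missed.}
Draw $\sigma$ and all marks uniformly and independently, and write $\E_\omega$ for this average. Let $e_w$ be the $w$-th unit vector. For fixed $\omega$, the events $\{\widehat\sigma=\sigma-e_w\}$ are disjoint. Using the symmetry of $\sigma_w$, and then \eqref{eq:miss} and \eqref{eq:V}, we get
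\begin{align*}
1&\ge\E_\omega\sum_{w:\sigma_w=1}P_\omega(\widehat\sigma=\sigma-e_w)
=\E_\omega\sum_{w:\sigma_w=0}P_{\omega^{+w}}(\widehat\sigma=\sigma)\\
&\ge e^{-K/2}\,2^K\{1/4-Cc-o(1)\}.
\end{align*}
For small $c$ and large $M_0$ the right side exceeds $1$. This contradiction proves Theorem \ref{thm:lower}. \qed

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
In this regime $L$, $\log M$ and $\log p$ are all of order $\log N$. For $B\ge p$ and large $N$, we have $p\log^3M/B\le M^{1/4}$. Theorem \ref{thm:lower} then gives both lower bounds, because $\mathcal{P}(2)\subset\mathcal{P}(s)$ and $|\cdot|_2\ge|\cdot|_\infty$.

For large $N$ the conditions of Theorems \ref{thm:rate} and \ref{thm:supp} hold, and $T^*$ is bounded by \eqref{eq:rounds}. Algorithm \ref{alg} thus has budget $CQp$. Take $Q=\min\{L^2,\lfloor B/(Cp)\rfloor\}$, so that $\kappa^2\asymp1+p\log^2N/B$. Theorem \ref{thm:supp} gives the upper bound on $\theta^*(B)$. For bounded $s$ we have $d\asymp\log N$, and Theorem \ref{thm:rate} gives the $\ell_2$ bound.
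\end{proof}

\section{Comparison to the Competitors}

\textbf{Theoretical aspects.}
Table \ref{tab} compares our guarantees with those for DHSQR in the regime $p\le N^\nu$, $n\ge N^{c_*}$. The guarantees on an interval require the linear model to hold throughout that interval, as in \citet{BC11}. The guarantees at one level require nothing beyond the assumptions of \citet{WS24}.

\textbf{Communication aspects.}
Repeating a single-level method on an interpolation grid takes about $(N/d)^{1/4}$ vectors per machine per round, against $\mathcal{O}(\log^2m)$ here. The short messages of \citet{CJYZ26} do not conflict with Theorem \ref{thm:lower}, since their bound concerns one level and includes a screening term. \citet{VCC19} obtain a limit law for the estimated process, which we do not.

\begin{table}[ht]
\centering\small
\caption{Guarantees after a fixed number $t\ge2$ of rounds, with constants omitted. The interval has fixed length and $Q=L^2$.}\label{tab}
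\begin{tabular}{lccc}
\toprule
 & DHSQR, one level & Here, one level & Here, all levels\\
\midrule
Final $\ell_2$-error & $\sqrt{s\log N/N}$ & $\sqrt{d/N}$ & $\sqrt{d/N}$\\
Remainder in the bound & $\ge s^{t/2}(s\log n/n)^{(2t+3)/6}$ & $(d/n)^{(2t+3)/6}$ & $(d/n)^{(3t+1)/6}$\\
Condition for estimation & $s\le n^r$, $r<1/3$ & $d\lesssim n$ & $d\lesssim n$\\
Condition for selection & $s\le n^r$, $r<1/3$ & $s^{5/2}\log N\lesssim n$ & $s^{5/2}\log N\lesssim n$\\
Irrepresentable condition & required & not required & not required\\
Initial support inside $S$ & required & not required & not required\\
Sent per machine per round & $p$ real numbers & $p$ bits & $p\log^2m$ bits\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
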